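\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The replica symmetric equations of covariantly penalized GLM regression: a short proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a generalized linear model is fitted with a number of covariates proportional to the sample size, the estimator is described by a small system of replica symmetric (RS) equations. Massa, Jonker and Coolen derived this system heuristically for covariant quadratic penalties and models with nuisance parameters. We prove their result by a counting argument. A change of variables shows that a stationary point of the predicted form exists with a probability that is not exponentially small. Gaussian concentration then provides an approximate one with high probability, and convexity places the estimator next to it. No Gaussian comparison inequality, message passing, leave-one-out estimate or limiting spectral law is used. The proof covers both penalties and plain maximum likelihood, and applies to the Logit and Weibull models.
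\end{abstract}

\section{Introduction}

\subsection{Setting and motivation}

A generalized linear model (GLM) describes a response $T$ through a density $p(T|X\cdot\beta,\sigma)$, with covariates $X\in\R^p$, regression parameters $\beta\in\R^p$ and nuisance parameters $\sigma\in\Sigma\subset\R^d$. We observe $n$ independent pairs
\[
X_i\sim\mathcal N(0,A_0),\qquad T_i|X_i\sim p(\,\cdot\,|X_i\cdot\beta_0,\sigma_0),
\]
with $A_0$ positive definite. Massa, Jonker and Coolen \cite{MJC} study the maximizer $(\hat\beta_n,\hat\sigma_n)$ of
\begin{equation}\label{objective}
l_n(\beta,\sigma)=\sum_{i=1}^n\log p(T_i|X_i\cdot\beta,\sigma)-\frac p2\Big(\frac{\tau'}{n}\sum_{i=1}^n(X_i\cdot\beta)^2+\eta'\,\beta\cdot A_0\beta\Big),
\end{equation}
where $\tau'\ge0$ and $\eta'\ge0$ weigh the `empirical' and the `oracle' penalty. The limit is $n,p\to\infty$ with $\zeta=p/n$ fixed and $S_n:=|A_0^{1/2}\beta_0|\to S\in(0,\infty)$.

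Their Result 1 states that, under regularity conditions, the inflation factor of $\hat\beta_n$, the size of its noise component and $\hat\sigma_n$ converge to the solution of four RS equations. The conditions are left unspecified, and the derivation assumes Gaussian cavity fields and self-averaging overlaps. We give explicit conditions and a short proof that assumes neither.

\subsection{Counting stationary points}

The RS equations predict the linear predictors of the fitted model: they should be the images of a typical Gaussian vector $q\in\R^n$ under a proximal mapping. We turn this around and take $q$ as the unknown. The stationarity condition becomes an equation $\Phi(q)=0$ in $\R^n$, and convexity makes $\Phi$ injective. The expected number of typical solutions is therefore the \emph{probability} that there is one. This expectation is a product of three explicit factors: the volume of the typical set, a mean Jacobian and a density. The RS equations make their exponential rates cancel.

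An event of probability $\rme^{-o(n)}$ lies within distance $o(\sqrt n)$ of almost every Gaussian design matrix. Hence almost every data set has an approximate stationary point of the predicted form, and convexity does the rest.

\subsection{Previous work}

Limit theorems of this type have been proved by leave-one-out analysis \cite{EK13,EK18} and by approximate message passing \cite{BM,DM}; both are used in \cite{SC}. Stein's method gives related data-driven statements \cite{Bellec}. The shortest established route is the convex Gaussian min-max theorem \cite{Gordon,Stojnic,TAH}, applied to GLMs in \cite{SAH,Loureiro}. The closest statement to ours is that of Massa \cite{Massa}, who uses it for a piecewise exponential hazards model with ridge-penalized nuisance parameters. Besides the comparison inequality itself, this route involves restricting primal and dual variables to compact sets, exchanging minima with maxima, reducing to a scalar saddle point problem, and proving convergence and strict convexity of that problem.

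The closest method to ours is the Kac--Rice analysis of empirical risks \cite{MBB,AMS,MS}. Those papers bound the expected number of critical points or local minima, and \cite{AMS,MS} exclude atypical minima by an upper bound. This takes the asymptotics of a random Hessian determinant and an optimization over all empirical distributions. That the resulting rate vanishes at the RS solution is shown there, and our cancellation is an instance of that fact. What is new here, to our knowledge, is to use the count as a \emph{lower} bound on a probability. It is then needed at a single point, and the determinant is handled by the Cauchy--Binet formula.

Several other ingredients are borrowed. Amplifying a subexponential probability by concentration goes back to Frieze \cite{Frieze}; see \cite{HS} for spin glasses. Using the input of the proximal mapping as a coordinate is Minty's parametrization \cite{Minty}. Concluding from an approximate stationary point is also how \cite{BM,DM} finish. Lemma \ref{lem:design} is a standard estimate of Kashin type \cite{Kashin,LV}. Solving RS equations through a convex problem in $L^2$ follows \cite{MRSY,BK,KB}.

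\subsection{Aim and structure of the paper}

Our aim is a complete proof of the result of \cite{MJC} from textbook tools. Section \ref{sec:theory} gives the conditions and the statements. Section \ref{sec:models} checks the conditions for specific models, and section \ref{sec:discussion} discusses the method. The limit theorem is proved in Appendix \ref{app:limit}, whose core is Lemma \ref{lem:count}. Appendices \ref{app:exist} and \ref{app:nuisance} contain two complements: the solvability of the RS equations, and nuisance parameters that enter non-concavely.

\section{The covariantly penalized estimator}\label{sec:theory}

\subsection{Reduction to uncorrelated covariates}

Let $O$ be an orthogonal matrix that sends $A_0^{1/2}\beta_0$ to $(S_n,0,\dots,0)$. As in \cite{MJC}, we replace $\beta$ by $OA_0^{1/2}\beta$ and $X_i$ by $OA_0^{-1/2}X_i$, which leaves all linear predictors unchanged. The design matrix becomes
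\[
X=(Z,G),\qquad Z\in\R^n,\quad G\in\R^{n\times(p-1)},
\]
with independent standard normal entries. Now $T_i\sim p(\cdot|S_nZ_i,\sigma_0)$, and $G$ is independent of $(T_i,Z_i)_{i\le n}$. In these coordinates the generalized overlaps are\footnote{$V_n$ is the length of the component orthogonal to the signal, as in the representation of the estimator in \cite{MJC}. Thus $V_n^2=|\hat\beta_n|^2-S_n^2K_n^2$.}
\[
K_n=\hat\beta_{n,1}/S_n,\qquad V_n=|(\hat\beta_{n,2},\dots,\hat\beta_{n,p})|.
\]
Put $\lambda=\zeta\eta'$ and $\ell(t,y,\sigma)=-\log p(t|y,\sigma)+\frac12\zeta\tau'y^2$, which is $-\rho$ in the notation of \cite{MJC}. The estimator minimizes
\[
H_n(\beta,\sigma):=-\frac1n\,l_n=\frac1n\sum_{i=1}^n\ell(T_i,X_i\cdot\beta,\sigma)+\frac\lambda2|\beta|^2 .
\]

\subsection{Regularity conditions}

Let $Z_0\sim\mathcal N(0,1)$, let $T|Z_0\sim p(\cdot|SZ_0,\sigma_0)$, and let $Q\sim\mathcal N(0,1)$ be independent of both. Call a function of $(T,Z_0,Q)$ \emph{tame} if it is uniformly integrable under the laws obtained on replacing $S$ by $S_n$. If $S_n=S$ this just means integrable. We take $\Sigma$ open and convex, allow $d=0$, and assume the following.

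\begin{itemize}
\item[(C1)] For each $t$, $\log p(t|y,\sigma)$ is finite, continuously differentiable and strictly concave in $(y,\sigma)\in\R\times\Sigma$. An intercept is allowed: then $\sigma=(\mu,\nu)$ with $\mu$ ranging over $\R$, and $\log p$ is instead a strictly concave function of $(y+\mu,\nu)$.
\item[(C2)] $\log p(T|y,\sigma)$ is tame for each fixed $(y,\sigma)$, and the score $\partial_y\log p(T|SZ_0,\sigma_0)$ is square integrable.
\item[(C3)] $-\log p(t|y,\sigma)\ge g(t,\sigma)-C|y|$ for a constant $C$ and a function $g$ that is continuous in $\sigma$. Each $g(T,\sigma)$ is tame, and the sublevel sets of $\sigma\mapsto\E\, g(T,\sigma)$ are compact subsets of $\Sigma$.
\end{itemize}
No second derivative or Lipschitz bound is required. It suffices that the conditions hold after a smooth reparametrization of $\sigma$, since the statements below are invariant under it.

\subsection{The estimator in the high dimensional limit}

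For $u>0$ define the proximal mapping
\begin{equation}\label{prox}
\xi=\operatorname*{arg\,min}_{y\in\R}\Big\{\frac{(y-x)^2}{2u^2}+\ell(T,y,\sigma)\Big\},\qquad x=vQ+wZ_0 .
\end{equation}
The RS equations of \cite{MJC} are
\begin{align}
\zeta v^2&=\E\big[(\xi-vQ-wZ_0)^2\big],\label{RS1}\\
v\big(1+\zeta(u^2\eta'-1)\big)&=\E\big[\partial_Q\xi\big],\label{RS2}\\
w\zeta&=\E\big[\xi\,\partial_{Z_0}\log p(T|SZ_0,\sigma_0)\big],\label{RS3}\\
0&=\E\big[\nabla_\sigma\ell(T,\xi,\sigma)\big].\label{RS4}
\end{align}
By a \emph{solution} we mean one with $u>0$, $v>0$, $w\in\R$ and $\sigma\in\Sigma$.

\begin{result}[RS equations]\label{res:main}
Assume (C1)--(C3), and let $\zeta<1$ if $\eta'=0$.
\begin{itemize}
\item[(i)] If (\ref{RS1})--(\ref{RS4}) have a solution $(u_\star,v_\star,w_\star,\sigma_\star)$, then it is unique, $l_n$ has a maximizer with probability tending to one, and for any choice of maximizer
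\[
K_n\to w_\star/S,\qquad V_n\to v_\star,\qquad\hat\sigma_n\to\sigma_\star\qquad\text{in probability.}
\]
\item[(ii)] A solution exists whenever $\eta'+\tau'>0$.
\item[(iii)] If $\eta'=\tau'=0$ and there is no solution, then for every $L$ the probability that $l_n$ has a maximizer with $K_n^2+V_n^2\le L$ tends to zero.
\end{itemize}
\end{result}

Thus the equations describe every penalized estimator, and they describe the maximum likelihood estimator whenever it stays bounded. The restriction on $\zeta$ is forced. For $\eta'=0$, equation (\ref{RS2}) reads $\E[\partial_x\xi]=1-\zeta$, and $\xi$ is Lipschitz and strictly increasing in $x$.

Joint concavity in $(y,\sigma)$ can be dropped if the limiting energy identifies $\sigma$, which is how nuisance parameters are treated in \cite{MJC}.

\begin{result}[Non-concave nuisance parameters]\label{res:nuisance}
Let $\Sigma$ be compact and convex, and let $\zeta<1$ if $\eta'=0$. Suppose that for each frozen $\sigma\in\Sigma$ conditions (C1)--(C3) hold with $d=0$ and (\ref{RS1})--(\ref{RS3}) have a solution; the latter is automatic if $\eta'+\tau'>0$. Suppose also that $\log p$ is continuously differentiable in $(y,\sigma)$, with
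\begin{equation}\label{relative}
|\nabla_\sigma\log p(t|y,\sigma)|\le C\big(g_1(t)-\log p(t|y,\sigma)\big)
\end{equation}
for some $C>0$ and some tame $g_1$. Let $H_\star(\sigma)=\E\,\ell(T,\xi,\sigma)+\frac\lambda2(v^2+w^2)$, evaluated at the solution for that $\sigma$. If $H_\star$ has a unique minimizer $\sigma_\star$, interior to $\Sigma$, then the solution at $\sigma_\star$ also satisfies (\ref{RS4}), a maximizer exists with probability tending to one, and the limits in Result \ref{res:main}(i) hold.
\end{result}

\section{Application to selected regression models}\label{sec:models}

\subsection{Logit regression model}

Here $T=\pm1$ and $-\log p(T|y)=\log(2\cosh y)-Ty$. This is strictly convex in $y$, nonnegative, bounded for fixed $y$, and has a bounded derivative. So (C1)--(C3) hold with $g=0$. Result \ref{res:main} applies to the oracle penalty for all $\zeta$, and to the empirical penalty for $\zeta<1$. Without a penalty, the range of $\zeta$ in which a solution exists is determined in \cite{KB}.

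\subsection{The Weibull proportional hazards model}

The integrated base hazard is $\rme^{\phi/\sigma}t^{1/\sigma}$. In the parameters $\mu=\phi/\sigma\in\R$ and $\nu=1/\sigma>0$,
\[
-\log p(t|y,\mu,\nu)=\rme^z-z-\log\nu+\log t,\qquad z=y+\mu+\nu\log t .
\]
This is strictly convex in $(y+\mu,\nu)$, which is (C1). At the true parameters $\rme^z$ is a standard exponential variable. Hence $\log T$ and each $T^\nu$ have second moments bounded in $n$, and the score $1-\rme^z$ is square integrable, which gives (C2). Since $\rme^z-z\ge|z|$, we may take
\[
g=|\mu+\nu\log t|-\log\nu+\log t .
\]
The function $\E|\mu+\nu\log T|$ is a norm of $(\mu,\nu)$, so (C3) holds too. Result \ref{res:main} therefore gives the joint limit of $K_n$, $V_n$, $\hat\phi_n$ and $\hat\sigma_n$.

\subsection{Linear regression with unknown variance}

For $-\log p=(t-y)^2/2\sigma^2+\log(\sqrt{2\pi}\sigma)$, with $\sigma$ in a compact interval of $(0,\infty)$, joint convexity fails. The frozen models satisfy (C1)--(C3), and (\ref{relative}) holds with a constant $g_1$. This model falls under Result \ref{res:nuisance}, subject to its conditions on the solution.

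\section{Discussion and conclusion}\label{sec:discussion}

The proof verifies the RS prediction at the predicted point only. It needs no a priori bound on the estimator and no concentration of the overlaps, and uniqueness of the RS solution comes out as a consequence.

It also separates the roles of the equations. The first two concern the random matrix $G$: they make the exponential rates in Lemma \ref{lem:count} cancel. The last two are stationarity conditions in the signal direction and in $\sigma$, and need only the law of large numbers. This is why nuisance parameters cost so little. Losses of exponential growth, which are excluded by the gradient bounds of \cite{Loureiro,MS}, are handled by Lemma \ref{lem:design}(b).

The argument relies on Gaussian covariates and on concavity in the linear predictor. As written it gives no rate of convergence.

\appendix

\section{Derivation of the limit by counting}\label{app:limit}

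\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm. For $y\in\R^n$ put $\|y\|_1=\frac1n\sum_i|y_i|$, $\|y\|_2=|y|/\sqrt n$ and $\|y\|_\infty=\max_i|y_i|$. We use three standard facts.

\begin{itemize}
\item[(F1)] \emph{Change of variables} \cite{EG}. If $\Phi:\R^n\to\R^n$ is Lipschitz and injective, then $\vol\Phi(A)=\int_A|\det\nabla\Phi|$ for measurable $A$.
\item[(F2)] \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Prob(F\le\E F-t)\le\rme^{-t^2/2}$ for $t\ge0$.
\item[(F3)] \emph{Crude singular value bounds} \cite{RV}. For each $\kappa>1$ there is $c>0$ such that, for large $N$ and $k\le N/\kappa$, all singular values of an $N\times k$ standard Gaussian matrix lie in $[c\sqrt N,\sqrt N/c]$ with probability at least $1-\rme^{-cN}$.
\end{itemize}
Padding $X$ with extra rows, (F3) shows that its operator norm is $O(\sqrt n)$ with probability tending to one, for every $\zeta$.

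For a function $h(T,Z_0,Q)$ and $q\in\R^n$, write $\bar h(q)=\frac1n\sum_ih(T_i,Z_i,q_i)$. By Scheff\'e's lemma the law of $(T_i,Z_i)$ converges in total variation to that of $(T,Z_0)$. Truncation and Chebyshev's inequality then give, for tame $h$ and an independent $q\sim\mathcal N(0,I_n)$,
\begin{equation}\label{LLN}
\bar h(q)\to\E h\quad\text{in probability.}
\end{equation}

The proximal mapping (\ref{prox}) is nondecreasing and $1$-Lipschitz in $x$. It is characterized by
\[
x-\xi=u^2s,\qquad s:=\partial_y\ell(T,\xi,\sigma).
\]
Comparing with $y=0$ in (\ref{prox}) and using (C3),
\[
g(T,\sigma)-C|\xi|\le\ell(T,\xi,\sigma)\le\ell(T,0,\sigma)+\frac{x^2-(\xi-x)^2}{2u^2}.
\]
So $\xi^2$, $s^2$ and $\ell(T,\xi,\sigma)$ are tame. The same holds for $\nabla_\sigma\ell(T,\xi,\sigma)$, because for every $\sigma'$ near $\sigma$ convexity gives
\[
\nabla_\sigma\ell(T,\xi,\sigma)\cdot(\sigma'-\sigma)\le\ell(T,0,\sigma')-\ell(T,\xi,\sigma)+s\xi .
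\]

Finally, integrate by parts in $Q$, and in $Z_0$ at fixed $T$. All terms are integrable by (C2), and
\[
\E[Q\xi]=v\,\E[\partial_x\xi],\qquad
\E[Z_0\xi]=w\,\E[\partial_x\xi]+\E\big[\xi\,\partial_{Z_0}\log p(T|SZ_0,\sigma_0)\big].
\]
For $u,v>0$, equations (\ref{RS1})--(\ref{RS3}) are therefore equivalent to
\begin{equation}\label{RSs}
u^4\,\E[s^2]=\zeta v^2,\qquad u^2\,\E[Qs]=v(\zeta-u^2\lambda),\qquad\E[Z_0s]=-\lambda w .
\end{equation}

\subsection{An approximate stationary point}

\begin{lemma}\label{lem:count}
Let $\psi(T,Z_0,Q)$ be nondecreasing and $1$-Lipschitz in $Q$, with $\psi^2$ tame, and suppose
\[
\E[\psi^2]=\zeta,\qquad a:=\zeta-\E[Q\psi]\ge0 .
\]
Let $\mathcal F$ be a countable family of tame functions, and write $\psi(q)=(\psi(T_i,Z_i,q_i))_{i\le n}$. With probability tending to one there are $q\in\R^n$ and $b\in\R^{p-1}$ with
\[
|b|=1+o(1),\qquad\|Gb-q+\psi(q)\|_2=o(1),\qquad\Big|\frac1nG^\top\psi(q)+ab\Big|=o(1),
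\]
and $\bar h(q)=\E h+o(1)$ for each $h\in\mathcal F$. Each $o(1)$ is bounded by a deterministic null sequence.
\end{lemma}

\begin{proof}
We may assume that $a>0$ and that $\psi'=\partial_Q\psi\le1-\delta$ for some $\delta>0$. Indeed, let $\psi_\delta=(1-\delta)\psi+c_\delta$, where $c_\delta\E\psi\ge0$ and $\E[\psi_\delta^2]=\zeta$. Then $c_\delta^2\le2\delta\zeta$ and $a_\delta=(1-\delta)a+\delta\zeta>0$. With $\psi^2$ added to $\mathcal F$, the lemma for $\psi_\delta$ gives the lemma for $\psi$ with errors $O(\sqrt\delta)+o(1)$. Now let $\delta\to0$ slowly.

\medskip\noindent\emph{Step 1: the typical set.}
Add $Q^2$, $Q\psi$, $\psi^2$ and $\psi'$ to $\mathcal F$, and note that $\E\psi'=\E[Q\psi]=\zeta-a$. By (\ref{LLN}) and a diagonal argument, the following holds with probability tending to one over $(T_i,Z_i)_{i\le n}$. There is a compact set $A\subset\R^n$, of standard Gaussian measure at least $1/2$, on which $\bar h(q)=\E h+o(1)$ uniformly, for each $h\in\mathcal F$. We condition on such $(T_i,Z_i)_{i\le n}$, so that only $G$ is random.

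For $q\in A$, abbreviate $\psi=\psi(q)$ and $y=q-\psi$. Up to errors $o(n)$,
\begin{equation}\label{typical}
|\psi|^2\simeq\zeta n,\qquad y\cdot\psi\simeq-an,\qquad|y|^2\simeq(1-\zeta+2a)n,\qquad\sum_i\psi_i'\simeq(\zeta-a)n .
\end{equation}
Also $|q|^2\simeq n$, so the Gaussian density on $A$ is $(2\pi\rme)^{-n/2}\rme^{o(n)}$. Hence
\begin{equation}\label{volume}
\vol A\ge(2\pi\rme)^{n/2}\rme^{-o(n)} .
\end{equation}

\medskip\noindent\emph{Step 2: the change of variables.}
Put $M=GG^\top$ and
\[
\Phi_G(q)=q-\psi(q)+\frac{M\psi(q)}{an}.
\]
This map is injective. Suppose two points have the same image, and let $\Delta q$ and $\Delta\psi$ be the differences of their values. Then
\[
(\Delta q-\Delta\psi)\cdot\Delta\psi+\frac{|G^\top\Delta\psi|^2}{an}=0 .
\]
Both terms are nonnegative, so $G^\top\Delta\psi=0$. Hence $\Delta q=\Delta\psi$, and $\Delta q=0$ because $\psi$ is a strict contraction.

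Let $\mathcal B$ be the closed Euclidean unit ball of $\R^n$. Let $\mathcal E$ be the closed set of matrices $G$ for which $\Phi_G(A)$ meets $\mathcal B$. Then $\vol(\Phi_G(A)\cap\mathcal B)\le\vol(\mathcal B)\,\mathbf 1\{G\in\mathcal E\}$. By (F1) and Fubini's theorem,
\begin{equation}\label{count}
\vol(\mathcal B)\,\Prob(\mathcal E)\ge\int_A\E\big[\,|\det\nabla\Phi_G(q)|\,\mathbf 1\{\Phi_G(q)\in\mathcal B\}\big]\,\mathrm dq .
\end{equation}

\medskip\noindent\emph{Step 3: the integrand.}
Fix $q\in A$ and put $m=p-1$, $\ev=\psi/|\psi|$ and $P=I_n-\ev\ev^\top$. The row vector $\ev^\top G$ is independent of $PG$. Multiply $G$ on the right by an orthogonal matrix that aligns this row vector with the first axis. This does not change $M$, and it shows that in distribution
\[
M=(\sqrt r\,\ev+P\mathbf h)(\sqrt r\,\ev+P\mathbf h)^\top+W,\qquad W=P\tilde G\tilde G^\top P .
\]
Here $r\sim\chi^2_m$, the vector $\mathbf h\sim\mathcal N(0,I_n)$ and the $n\times(m-1)$ standard Gaussian matrix $\tilde G$ are independent. In particular
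\[
\Phi_G(q)=y+\alpha\,(r\ev+\sqrt r\,P\mathbf h),\qquad\alpha=|\psi|/(an),
\]
is independent of $W$. Define $\Lambda=\zeta\log(\zeta/a)-\zeta+a$.

\emph{The Jacobian.} The $i$th column of $\nabla\Phi_G(q)$ is a convex combination of the $i$th columns of $I_n$ and of $M/(an)$, with weight $\psi_i'$ on the latter. Let $J$ be a random subset of $\{1,\dots,n\}$ that contains each $i$ independently with probability $\psi_i'$, and let $k=|J|$. By multilinearity, and since $M\succeq W\succeq0$,
\[
\det\nabla\Phi_G(q)=\E_J\big[(an)^{-k}\det M_{JJ}\big]\ge\E_J\big[(an)^{-k}\det W_{JJ}\big].
\]
For $k\le m-1$ the Cauchy--Binet formula gives
\[
\E\det W_{JJ}=\frac{(m-1)!}{(m-1-k)!}\det P_{JJ},\qquad\det P_{JJ}=\sum_{i\notin J}\ev_i^2 .
\]
The last sum is at most $1$ and has mean at least $\delta$. By (\ref{typical}) and Chebyshev's inequality, $k=(\zeta-a)n+o(n)$ with probability tending to one. For such $k$, Stirling's formula gives $(an)^{-k}(m-1)!/(m-1-k)!=\rme^{n\Lambda+o(n)}$. Therefore
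\begin{equation}\label{jacobian}
\E\big[\det\nabla\Phi_G(q)\,\big|\,\Phi_G(q)\big]\ge\rme^{n\Lambda-o(n)} .
\end{equation}

\emph{The density.} At a point $z$ with $r:=z\cdot\ev>0$, the density of $M\ev$ is a $\chi^2_m$ density times a Gaussian density on $\ev^\perp$, namely
\[
\frac{(r/2)^{m/2}}{r\,\Gamma(m/2)}\,(2\pi r)^{-(n-1)/2}\,\rme^{-|z|^2/2r}.
\]
The density of $\Phi_G(q)$ at $z_0\in\mathcal B$ is $\alpha^{-n}$ times this expression at $z=(z_0-y)/\alpha$. There (\ref{typical}) gives
\[
r/m\to a^2/\zeta^2,\qquad\alpha^2r\to1,\qquad|z|^2/r=(1-\zeta+2a)n+o(n).
\]
By Stirling's formula the logarithm of the density is, uniformly on $\mathcal B$,
\begin{equation}\label{density}
\frac{\zeta n}2\log\frac{\rme a^2}{\zeta^2}-\frac n2\log(2\pi)-\frac n2(1-\zeta+2a)+o(n)=-n\Lambda-\frac n2\log(2\pi\rme)+o(n).
\end{equation}

Insert (\ref{volume}), (\ref{jacobian}) and (\ref{density}) into (\ref{count}). The factors $\vol\mathcal B$, $(2\pi\rme)^{n/2}$ and $\rme^{n\Lambda}$ all cancel, and
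\[
\Prob(\mathcal E)\ge\rme^{-o(n)} .
\]

\medskip\noindent\emph{Step 4: concentration.}
Let $F$ be the Frobenius distance from $G$ to $\mathcal E$. By (F2), $\Prob(\mathcal E)\le\rme^{-(\E F)^2/2}$, so $\E F=o(\sqrt n)$. By Markov's inequality, with probability tending to one there is $G'\in\mathcal E$ within distance $o(\sqrt n)$ of $G$.

Choose $q\in A$ with $\Phi_{G'}(q)\in\mathcal B$, and put $b=-G'^\top\psi/(an)$. Then $|G'b-y|\le1$, and (\ref{typical}) gives
\[
an|b|^2=-\psi\cdot G'b=an+o(n).
\]
So the assertions hold with $G'$ in place of $G$. Since $|b|=O(1)$ and $|\psi|=O(\sqrt n)$, replacing $G'$ by $G$ changes them by $o(1)$.
\end{proof}

\subsection{Norm estimates for the design matrix}

Part (b) of the next lemma will handle rapidly growing losses. Part (c) is needed only when $\eta'=0$.

\begin{lemma}\label{lem:design}
There is a constant $C$ such that, with probability tending to one:
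\begin{itemize}
\item[(a)] $\|X\beta\|_2\le C|\beta|$ for all $\beta$;
\item[(b)] for every $y\in\R^n$ there is $\beta$ with $|\beta|\le C\|y\|_2$ and $\|X\beta-y\|_\infty\le C\|y\|_2$;
\item[(c)] if $\zeta<1$, then $|\beta|\le C\|X\beta+\mu\mathbf 1\|_1$ for all $\beta\in\R^p$ and $\mu\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the operator norm bound. Let $y_J$ denote $y$ with its entries outside $J$ set to zero. For small $\delta>0$, (F3) and a union bound give the following, simultaneously for all $J$ of size $\lceil\delta n\rceil$ and all $y,\beta,\mu$:
\[
\tfrac1n|X^\top y_J|\ge c\|y_J\|_2,\qquad\text{and, if }\zeta<1,\qquad\|(X\beta+\mu\mathbf 1)_{J^c}\|_2\ge c|\beta| .
\]
For the second bound, project out $\mathbf 1_{J^c}$, which leaves an $(n-|J|-1)\times p$ Gaussian matrix.

If $J$ indexes the entries of $y$ that are largest in absolute value, then $\|y_{J^c}\|_2\le\|y\|_1/\delta$. For $y=X\beta+\mu\mathbf 1$ this proves (c). Together with (a) and the first bound it also gives
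\[
\|y\|_2\le C\big(\tfrac1n|X^\top y|+\|y\|_1\big)\qquad\text{for all }y .
\]
For the pairing $y\cdot y'/n$, the right side is the support function of the compact convex set $\{X\beta+z:|\beta|\le C,\ \|z\|_\infty\le C\}$. That set therefore contains the unit ball of $\|\cdot\|_2$, which is (b).
\end{proof}

\subsection{From the stationary point to the estimator}

Let $(u,v,w,\sigma_\star)$ be a solution, and put $H_\star=\E\,\ell(T,\xi,\sigma_\star)+\frac\lambda2(v^2+w^2)$. The remainder of the linear approximation,
\[
B(y,\sigma)=\ell(T,y,\sigma)-\ell(T,\xi,\sigma_\star)-s(y-\xi)-\nabla_\sigma\ell(T,\xi,\sigma_\star)\cdot(\sigma-\sigma_\star),
\]
is nonnegative. Let $\Delta=(y-\xi,\sigma-\sigma_\star)$, or $\Delta=(y-\xi+\mu-\mu_\star,\nu-\nu_\star)$ if there is an intercept. By (C1), $B$ is at least a strictly convex function of $\Delta$ with minimum $0$ at $\Delta=0$. So for each integer $j\ge1$
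\[
\omega_j(T,Z_0,Q):=\inf\{B(y,\sigma):|\Delta|>1/j\}>0 .
\]

By (\ref{RSs}), the function $\psi=(x-\xi)/v=u^2s/v$ satisfies the hypotheses of Lemma \ref{lem:count} with $a=u^2\lambda$. Let $\mathcal F$ consist of $s^2$, $Z_0s$, $\ell(T,\xi,\sigma_\star)$, $\max_\pm\ell(T,\pm1,\sigma_\star)$, the components of $\nabla_\sigma\ell(T,\xi,\sigma_\star)$, and the indicators of $\{\omega_j\le1/k\}$ for integers $j,k\ge1$. Let $\Omega_n$ be the event on which Lemmas \ref{lem:count} and \ref{lem:design} hold, so that $\Prob(\Omega_n)\to1$.

On $\Omega_n$ put $\beta^\circ=(w,vb)$. A subscript $i$ will denote evaluation at $(T_i,Z_i,q_i)$, and in the next display $\xi$ and $s$ are the vectors $(\xi_i)$ and $(s_i)$. Lemma \ref{lem:count}, the last equation of (\ref{RSs}) and (\ref{RS4}) give
\begin{equation}\label{KKT}
\|X\beta^\circ-\xi\|_2=o(1),\qquad\Big|\frac1nX^\top s+\lambda\beta^\circ\Big|=o(1),\qquad\frac1n\sum_i\nabla_\sigma\ell(T_i,\xi_i,\sigma_\star)=o(1).
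\end{equation}

\begin{lemma}\label{lem:stable}
Along any sequence of data sets in $\Omega_n$, the minimum of $H_n$ is attained for large $n$ and tends to $H_\star$. Any sequence $(\beta,\sigma)$ with $H_n(\beta,\sigma)\le H_\star+o(1)$ satisfies $|\beta-\beta^\circ|+|\sigma-\sigma_\star|\to0$.
\end{lemma}

\begin{proof}
\emph{A trial point.} By (\ref{KKT}) and Lemma \ref{lem:design}(b), there are $\epsilon_n\downarrow0$ and $\beta^1$ with $|\beta^1-\beta^\circ|\le\epsilon_n$ and $\max_i|X_i\cdot\beta^1-\xi_i|\le\epsilon_n$. Put $\beta^2=\beta^1/(1+\epsilon_n)$. Then $X_i\cdot\beta^2$ is a convex combination of $\xi_i$ and a point of $[-1,1]$, with weight $\epsilon_n/(1+\epsilon_n)$ on the latter. By convexity of $\ell$,
\begin{equation}\label{trial}
H_n(\beta^2,\sigma_\star)\le\frac1n\sum_i\frac{\ell(T_i,\xi_i,\sigma_\star)+\epsilon_n\max_\pm\ell(T_i,\pm1,\sigma_\star)}{1+\epsilon_n}+\frac\lambda2|\beta^2|^2=H_\star+o(1).
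\end{equation}

\emph{Bounded sequences.} By (\ref{KKT}) the linear terms cancel, and uniformly on bounded sets
\begin{equation}\label{expand}
H_n(\beta,\sigma)=H_\star+\frac1n\sum_iB_i(X_i\cdot\beta,\sigma)+\frac\lambda2|\beta-\beta^\circ|^2+o(1).
\end{equation}
Take a bounded sequence with $H_n(\beta,\sigma)\le H_\star+o(1)$. Both nonnegative terms in (\ref{expand}) then tend to zero. Let $\Delta_i$ be the value of $\Delta$ at $(X_i\cdot\beta,\sigma)$. For all $j$ and $k$,
\[
\frac1n\#\{i:|\Delta_i|>1/j\}\le\frac1n\#\{i:\omega_{j,i}\le1/k\}+\frac kn\sum_iB_i\longrightarrow\Prob(\omega_j\le1/k),
\]
and the limit vanishes as $k\to\infty$. The average of $|\Delta_i|^2$ is bounded, by (\ref{KKT}) and Lemma \ref{lem:design}(a). Hence $\frac1n\sum_i|\Delta_i|\to0$ by the Cauchy--Schwarz inequality.

It follows that all nuisance parameters other than the intercept converge, and that
\[
\|X(\beta-\beta^\circ)+(\mu-\mu_\star)\mathbf 1\|_1\to0,
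\]
where $\mu=\mu_\star=0$ if there is no intercept. Now $|\beta-\beta^\circ|\to0$, by (\ref{expand}) if $\lambda>0$ and by Lemma \ref{lem:design}(c) if $\lambda=0$. Then $\mu\to\mu_\star$ by Lemma \ref{lem:design}(a).

\emph{Arbitrary sequences.} Fix a small $r_0>0$. Suppose that along a subsequence a point with $H_n\le H_\star+o(1)$ is farther than $r_0$ from $(\beta^\circ,\sigma_\star)$. The segment joining it to $(\beta^2,\sigma_\star)$ contains a point at distance exactly $r_0$. There $H_n\le H_\star+o(1)$ by convexity and (\ref{trial}), which contradicts the bounded case.

In particular, for large $n$ the set $\{H_n\le H_n(\beta^2,\sigma_\star)\}$ lies in the closed ball of radius $r_0$, so the minimum is attained. It tends to $H_\star$ by (\ref{trial}) and (\ref{expand}).
\end{proof}

\begin{proof}[Proof of Result \ref{res:main}(i)]
Since $\beta^\circ=(w,vb)$ and $|b|\to1$, Lemma \ref{lem:stable} gives $S_nK_n\to w$, $V_n\to v$ and $\hat\sigma_n\to\sigma_\star$ in probability. Limits are unique, so all solutions share $(v,w,\sigma_\star)$. Then (\ref{RS1}) fixes $u$, because $|x-\xi|$ is strictly increasing in $u$ wherever it is nonzero.
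\end{proof}

\section{Solvability of the RS equations}\label{app:exist}

In this appendix $\|\cdot\|$ is the norm of $L^2$, the space of square integrable functions of $(T,Z_0,Q)$. We minimize the convex functional
\[
\mathcal H(Y,v,w,\sigma)=\E\,\ell(T,Y,\sigma)+\frac\lambda2(v^2+w^2)
\]
over $\mathcal C\times\Sigma$, where $\mathcal C$ is the closed convex cone
\[
\mathcal C=\{(Y,v,w)\in L^2\times\R^2:\|R\|\le\sqrt\zeta\,v\},\qquad R:=vQ+wZ_0-Y .
\]

\subsection{A minimizer gives a solution}

Let $(Y,v,w,\sigma)$ be a minimizer. The functional is finite at an interior point of $\mathcal C\times\Sigma$: take $v=1$, $w=0$ and a truncation of $Q$ for $Y$. In this situation the subdifferential sum rule \cite[Chapter I]{ET} says that $\mathcal H$ has a subgradient at the minimizer whose linear form is minimal over $\mathcal C\times\R^d$ at that same point.

This subgradient must be of the form $(s,\lambda v,\lambda w,0)$ with $s\in L^2$. Bounded perturbations of $Y$ supported on $\{|Y|\le L\}$ show that $s=\partial_y\ell(T,Y,\sigma)$. Here differentiation under the expectation is allowed because, by convexity and (C2), $\partial_y\ell$ has an integrable bound on bounded intervals.

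At a point $(Y',v',w')\in\mathcal C$ the linear form equals
\[
v'(\E[Qs]+\lambda v)+w'(\E[Z_0s]+\lambda w)-\E[sR'] .
\]
As $\mathcal C$ is a cone, the minimum of this form is zero. Hence
\begin{equation}\label{cone}
\E[Z_0s]=-\lambda w,\qquad\E[Qs]+\lambda v\ge\sqrt\zeta\,\|s\|,\qquad v(\E[Qs]+\lambda v)=\E[sR].
\end{equation}

Suppose that $s=0$. Then $Y$ minimizes $\ell(T,\cdot,\sigma)$, so it is a function of $T$, and $v^2+\|wZ_0-Y\|^2\le\zeta v^2$. Either $\zeta<1$, or $\lambda>0$ and (\ref{cone}) gives $\lambda v^2=0$. In both cases $v=0$ and $Y=wZ_0$. Since $(T,Z_0)$ has a positive joint density, $wZ_0$ is a function of $T$ only if $w=0$. But then $p(t|0,\sigma)>p(t|1,\sigma)$ for almost all $t$, which is impossible for two probability densities. So $s\ne0$.

If $v=0$, then $Y=wZ_0$ and $s$ is independent of $Q$, which contradicts the inequality in (\ref{cone}). So $v>0$. By (\ref{cone}),
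\[
\sqrt\zeta\,v\|s\|\le\E[sR]\le\|R\|\,\|s\|\le\sqrt\zeta\,v\|s\|,
\]
and equality holds throughout. Thus $R=u^2s$ with $u^2=\sqrt\zeta\,v/\|s\|$. This says that $Y=\xi$, and (\ref{cone}) becomes (\ref{RSs}).

Finally, differentiate the subgradient inequality along the segment from the minimizer to $(0,v,w,\sigma')$. The difference quotients converge monotonically, and we obtain $\E[\nabla_\sigma\ell(T,\xi,\sigma)]\cdot(\sigma'-\sigma)\ge0$ for all $\sigma'\in\Sigma$. This is (\ref{RS4}).

\subsection{Proof of Result \ref{res:main}(ii) and (iii)}

Put $N^2=v^2+w^2$. On $\mathcal C$ we have $(1-\sqrt\zeta)N\le\|Y\|\le(1+\sqrt\zeta)N$, and (C3) gives
\begin{equation}\label{coercive}
\mathcal H\ge\E\,g(T,\sigma)-C\|Y\|+\tfrac12\zeta\tau'\|Y\|^2+\tfrac12\lambda N^2 .
\end{equation}
Fatou's lemma, applied to $\ell-g+C|Y|\ge0$, shows that $\mathcal H$ is lower semicontinuous. By (\ref{coercive}), on each set $\{\mathcal H\le h,\ N\le L\}\subset\mathcal C\times\Sigma$ the parameter $\sigma$ stays in a compact subset of $\Sigma$. These sets are therefore closed, convex and bounded, hence weakly compact. So a minimizer exists as soon as some minimizing sequence has bounded $N$.

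If $\eta'>0$, or if $\tau'>0$ and $\zeta<1$, then (\ref{coercive}) bounds $N$ on every minimizing sequence. This proves (ii).

Now let $\eta'=\tau'=0$ and suppose there is no solution. The minimizers for $\eta'\downarrow0$ form a minimizing sequence for the unpenalized functional, so their values of $N$ tend to infinity. By (i), $N$ is the limit of $|\hat\beta_n|$ for the penalized estimator. Comparing the two objective functions shows that any unpenalized maximizer has norm at least that of the penalized one. This proves (iii).\qed

\section{Nuisance parameters without joint concavity}\label{app:nuisance}

We prove Result \ref{res:nuisance}. The arguments above apply with $\sigma$ frozen, since they never use that the true density belongs to the fitted family. Lemma \ref{lem:stable} thus gives $\inf_\beta H_n(\beta,\sigma)\to H_\star(\sigma)$ in probability for each $\sigma$.

By (\ref{relative}), the function $\ell+g_1$ is nonnegative and satisfies $|\nabla_\sigma(\ell+g_1)|\le C(\ell+g_1)$. Gr\"onwall's inequality gives
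\begin{equation}\label{gronwall}
\ell(t,y,\sigma')+g_1(t)\le\rme^{C|\sigma'-\sigma|}\big(\ell(t,y,\sigma)+g_1(t)\big).
\end{equation}
The same inequality holds for $H_n(\beta,\cdot)+\frac1n\sum_ig_1(T_i)$, and for its infimum over $\beta$. So the convergence is uniform on $\Sigma$, and $H_\star$ is continuous.

Let $(\beta,\sigma)$ minimize $H_n$ up to $o(1)$. Uniform convergence gives $\sigma\to\sigma_\star$, and then (\ref{gronwall}) gives $H_n(\beta,\sigma_\star)\le H_\star(\sigma_\star)+o_P(1)$. Lemma \ref{lem:stable}, with $\sigma_\star$ frozen, gives $|\beta-\beta^\circ|\to0$ in probability. In particular the near-minimizers are bounded, so the minimum is attained with probability tending to one, and the three limits follow.

It remains to prove (\ref{RS4}). Let $\xi_\star$ be the proximal mapping at the solution for $\sigma_\star$, and fix $\sigma\in\Sigma$. By (\ref{gronwall}), $\ell(T,\xi_\star,\sigma)$ is tame. Add it and $\max_\pm\ell(T,\pm1,\sigma)$ to $\mathcal F$. The bound (\ref{trial}), for the same trial vector but with $\sigma$ in place of $\sigma_\star$, then gives
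\[
H_\star(\sigma_\star)\le H_\star(\sigma)\le\E\,\ell(T,\xi_\star,\sigma)+\frac\lambda2(v_\star^2+w_\star^2),
\]
with equality at $\sigma=\sigma_\star$. The right side is therefore minimal at the interior point $\sigma_\star$. By (\ref{relative}) and (\ref{gronwall}) it can be differentiated under the expectation, which yields (\ref{RS4}).\qed

\end{document}
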